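# More Records, Not More Precision: The Price of Stacking in Additive-Hazards Sequential Trial Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trial emulation (STE) stacks nested trials in order to gain precision. Karim (2026) showed that the row-level sandwich variance of the stacked estimator omits a within-subject covariance $\Delta$. We ask whether $\Delta$ is also a defect of the point estimator, and whether stacking still pays once it is counted. We study the weighted Aalen estimator saturated in a discrete trial-baseline covariate. When the trials replicate one another, $\Delta$ is twice the covariance between the stacked estimator and its difference from the first-trial estimator. This identity is exact for martingale rows, and holds to first order in the event rate under arbitrary time-varying confounding. A nonzero $\Delta$ therefore makes the stacked estimator inefficient, and we give the recoverable variance in closed form. If $r$ is the largest stratum-specific risk, stacking multiplies the standard error by at most $2\sqrt{1+r^2}/(1-r)$, whatever the number of trials or the size of the weights. The constant $2$ is sharp even with no treatment effect. In Markov mechanisms with rare events, stacking never improves the never-treated risk at the longest horizon, to first order, and typically worsens it. If the two arms share a covariate slope, the variance loss can grow linearly with the number of trials.

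**Key words:** Additive hazards; Asymptotic relative efficiency; Hausman identity; Influence function; Robust variance; Sequential trial emulation.

## 1 Introduction

**Background and motivation.** STE enrols a subject in a new emulated trial at every visit at which the subject is still untreated, and pools the trials (Hernán et al., 2008; Gran et al., 2010). The usual reason is efficiency, and applications have reported gains (García-Albéniz et al., 2017). Keogh et al. (2023) estimate a marginal risk difference from the stack with a weighted Aalen model. For that estimator, Karim (2026) proved that treating records as independent omits a covariance $\Delta$ that is a fixed share of the variance, and recommended clustering on the subject. Limozin et al. (2025) compared interval methods under pooled logistic models.

**The open problem.** That work takes the estimator as given and repairs its standard error. But if much of the apparent information in the stack is duplicated, one should ask how much of the gain is real. The natural benchmark is the first trial alone, which targets the same quantity without pooling.

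The evidence we know of is numerical. Keogh et al. (2023) found in simulations that STE usually beats an inverse-probability-weighted marginal structural model, but that the ordering can reverse at late times. With saturated models, that competitor is exactly the first-trial estimator. Wiener et al. (2026) found that the advantage of nested trials over a single randomised trial disappeared after standardising to the first-visit population. Other recent work changes the estimand (Gervasoni et al., 2026) or the weights (Ke et al., 2026).

The closest theorem we know is from reinforcement learning. Singh and Sutton (1996) showed that averaging over every visit to a state is eventually less accurate than using first visits only. Their setting has no weights, administrative censoring or standardisation across states.

**Contributions.**

**Theory.** We identify $\Delta$ with an inefficiency of the point estimator (Proposition 1). We bound the cost of stacking uniformly in the number of trials and the weights (Proposition 2). We prove a reversal at the longest horizon (Proposition 3) and show that the factor two is sharp (Proposition 4). We then give conditions under which the identity extends to unsaturated models, and a counterexample when they fail (Proposition 5).

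**Practical recommendations.** Two simple modifications are never less precise than the first trial, and one is also never less precise than the stack.

Two ingredients are borrowed. The last step of Lemma 1 is the classical device behind Hardy's inequality and the $L^2$ bound for compensators of increasing processes (Hardy et al., 1952; Burkholder et al., 1972). Testing and improving an estimator through its difference from another follows Hausman (1978) and the method of control variates.

**Roadmap.** Section 2 defines the estimators, Section 3 states the theory, Section 4 evaluates it for five trials, and Section 5 gives guidance and limitations. Proofs are in Appendices A–C.

## 2 Methods

### 2.1 Setting, estimators and estimands

There are $n$ independent and identically distributed subjects, seen at visits $k=0,\dots,K-1$ and followed to time $K$. At each visit we record a covariate $L_k$ in a finite set and then a nondecreasing binary treatment $A_k$. Covariates after initiation are unused and are left out of the history. The event time $T$ is continuous. Write $Y_k=1(T>k)$ and $D_k=Y_k-Y_{k+1}$.

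A subject is eligible for trial $g$ if $I_g=Y_g(1-A_{g-1})=1$, with $I_0=1$, and then belongs to the stratum $X_g=(L_g,A_g)$. Row $(g,j)$ covers the interval $(g+j,g+j+1]$ and exists when $g+j\le K-1$. Let $\pi(l)$ be the probability that an eligible subject with covariate $l$ stays untreated. The row has weight

$$
W_{gj}=1\ \text{ if }A_g=1,\qquad W_{gj}=\prod_{i=1}^{j}\frac{1(A_{g+i}=0)}{\pi(L_{g+i})}\ \text{ if }A_g=0,
$$

where factors for visits after the event equal one.

We fit the weighted Aalen model saturated in $X_g$, which is the weighted Nelson–Aalen estimator within each stratum. A stabilising numerator depending on $(j,X_g)$ cancels from this fit.

**Target estimands.** Let $S(t\mid x)$ be the survival function in stratum $x$ under the sustained strategy, and let $\mathcal X$ be the support of $X_0$. For a horizon $\tau\in\{1,\dots,K\}$ and coefficients $c$ vanishing outside $\mathcal X$, the estimand is

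$$
\theta=\sum_{x}c(x)\{1-S(\tau\mid x)\}.
$$

Let $\mu$ be the law of $L_0$. The marginal risk difference has $c(l,1)=\mu(l)$ and $c(l,0)=-\mu(l)$. The never-treated risk has $c(l,1)=0$ and $c(l,0)=\mu(l)$.

The **stacked estimator** $\hat\theta$ uses all trials. The **first-trial estimator** $\hat\theta_1$ uses trial $0$ only. As in Karim (2026), the weights and the standardisation population are treated as fixed. A remark in Section 3 relaxes this.

### 2.2 Influence functions and variances

Put $m_g(x)=\Pr(I_g=1,X_g=x)$ and $M_i=m_0+\dots+m_i$. For $j<\tau$ define

$$
f_{gj}=S(\tau\mid X_g)\left\{\frac{Y_{g+j}}{S(j\mid X_g)}-\frac{Y_{g+j+1}}{S(j+1\mid X_g)}\right\},
$$

$$
\psi_{gj}=\frac{I_g\,c(X_g)\,W_{gj}f_{gj}}{M_{K-1-j}(X_g)},\qquad
\phi_j=\frac{c(X_0)\,W_{0j}f_{0j}}{m_0(X_0)}. \tag{1}
$$

Rows in strata outside $\mathcal X$ contribute zero. Under (A1)–(A2) below, the influence functions of $\hat\theta$ and $\hat\theta_1$ are $\Psi=\sum_{g,j}\psi_{gj}$ and $\Phi=\sum_j\phi_j$ (Appendix A). Write

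$$
V_{\rm cl}=E\Psi^2,\quad V_1=E\Phi^2,\quad V_{\rm row}=\sum_{g,j}E\psi_{gj}^2,\quad V_{\rm tr}=\sum_gE\Big(\sum_j\psi_{gj}\Big)^2 .
$$

Thus $V_{\rm cl}$ and $V_1$ are the true asymptotic variances. The quantities $V_{\rm row}$ and $V_{\rm tr}$ are the targets of sandwiches clustered on the record and on the person-trial. The omitted covariance is $\Delta=V_{\rm cl}-V_{\rm row}$. The asymptotic variance of $\hat\theta-\hat\theta_1$ is $V_D=E(\Psi-\Phi)^2$.

## 3 Asymptotic Theory

**Standing assumptions.** Conditions (A1) and (A2) hold throughout.

- **(A1) Weights.** Given the observed history and $L_k$, an eligible subject stays untreated with probability $\pi(L_k)\in(0,1)$.
- **(A2) Pooling.** For $x\in\mathcal X$ and $t\in(j,j+1]$, every row $(g,j)$ satisfies $E\{W_{gj}1(T>g+t)\mid I_g=1,X_g=x\}=S(t\mid x)$. Also $S(\tau\mid x)>0$.

Under consistency and sequential exchangeability, (A2) is the usual assumption that the hazard model is common to all origins.

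**Conditions on the trials.** Let $O_g$ be the subject's complete record from visit $g$ onward, on the trial's own clock and without artificial censoring.

- **(A3) Comparable trials.** For $x\in\mathcal X$, the law of the first $K-g$ intervals of $O_g$, given $I_g=1$ and $X_g=x$, is at most $\Gamma$ times the corresponding law for $g=0$.
- **(A4) Markov mechanism.** An untreated subject in state $l$ has an event in the next interval with probability $h(l)$, at a time whose law depends only on $l$. Untreated survivors move according to a transition matrix $P$. After initiation, the law of the future depends only on the covariate at initiation.

When $\Gamma=1$ the laws in (A3) are equal, and we say that the trials *replicate* one another. Larger $\Gamma$ allows for frailty or drift. Condition (A4) implies replication and places no restriction on the strength of time-varying confounding.

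**Two regimes.** Let $p_j(x)=1-S(j+1\mid x)/S(j\mid x)$.

- **(R1) Martingale rows.** For each at-risk row with $c(X_g)W_{gj}\neq0$, the probability of an event given the subject's whole observed history is $p_j(X_g)$.
- **(R2) Rare events.** The probability of an event in any interval, given the history, is at most $\varepsilon$.

Regime (R1) holds, for example, under (A4) when the untreated hazard depends only on time-fixed covariates. We write $a\doteq b$ to mean that $a=b$ under (R1) and $a=b+O(\varepsilon^2)$ under (R2). The variances themselves are $O(\varepsilon)$.

A *rare-event family* is a family of mechanisms satisfying (A4) in which $\mu,P,\pi$ are fixed and the event probabilities equal $\varepsilon$ times fixed bounded numbers, up to $O(\varepsilon^2)$. For such a family, lower-case $v$ denotes $\lim_{\varepsilon\to0}V/\varepsilon$.

**Proposition 1 (What the omitted covariance measures).** *Suppose the trials replicate one another. Then*

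$$
V_D\doteq V_1-V_{\rm row},\qquad\text{equivalently}\qquad \Delta\doteq 2E\{\Psi(\Psi-\Phi)\}. \tag{2}
$$

*Without (R1) or (R2), if $\tau$ is fixed and $K\to\infty$ in a fixed mechanism, then $V_D-(V_1-V_{\rm tr})\to0$.*

Hausman's formula says that the variance of a difference is the difference of the variances when one estimator is efficient. Here the formula holds for an inefficient estimator, provided that its *row-level* variance is used. That variance is wrong for confidence intervals but right for this comparison.

**Corollary (Price and remedy).** *Under replication and (R1),*

$$
\sqrt{V_{\rm cl}}\le\sqrt{V_1}+\sqrt{V_1-V_{\rm row}}\le2\sqrt{V_1}. \tag{3}
$$

*If $\Delta\ne0$, then $V_1>V_{\rm row}$, and the best estimator of the form $\hat\theta-\beta(\hat\theta-\hat\theta_1)$ has*

$$
\beta=\frac{\Delta}{2(V_1-V_{\rm row})},\qquad\text{with variance}\qquad V_{\rm cl}-\frac{\Delta^2}{4(V_1-V_{\rm row})}. \tag{4}
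$$

*The same statements hold for the limits $v$ in a rare-event family.*

So whenever the row-level standard error is inconsistent, the stacked estimator itself can be improved. The next bound needs neither regime, nor a Markov assumption.

**Proposition 2 (A bound free of the number of trials and the weights).** *Under (A3), let $r=\max_{x\in\mathcal X}\{1-S(\tau\mid x)\}$. For every $K$, $\tau$ and $c$,*

$$
V_{\rm cl}\le4\Gamma^2\,\frac{1+r^2}{(1-r)^2}\,V_1. \tag{5}
$$

With replicating trials and risks of at most $10\%$, stacking multiplies the standard error by at most $2.24$. The number of strata does not enter.

To locate the loss, assume (A4) and set

$$
\sigma_j^2(x)=E(W_{0j}^2f_{0j}^2\mid X_0=x),\qquad q_d=\mu P^d,\qquad Q_i=q_0+\dots+q_i .
$$

Superscripts $(1)$ and $(0)$ refer to the always-treated and never-treated risks. Sums over $l$ run over the support of $\mu$.

**Proposition 3 (Reversal at the longest horizon).** *Assume (A4).*

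*(i) Each of $V_{\rm cl},V_{\rm row},V_1$ for the risk difference is the sum of its values for the two risks. At any event rate,*

$$
V^{(1)}_{\rm cl}=V^{(1)}_{\rm row}=\sum_{j<\tau}\sum_l\frac{\mu(l)^2\sigma_j^2(l,1)}{M_{K-1-j}(l,1)}\le V_1^{(1)} .
$$

*(ii) Suppose that $h(l')=h(l)$ whenever $P(l,l')>0$, which is a case of (R1), or that (R2) holds. Then*

$$
V_1^{(0)}\doteq\sum_{j<\tau}\sum_l\frac{\mu(l)\sigma_j^2(l,0)}{\pi(l)},\qquad
V_{\rm cl}^{(0)}\doteq\sum_{j<\tau}\sum_l\mu(l)\sigma_j^2(l,0)\,\frac{2Q_{\tau-1-j}(l)-\mu(l)}{M_{K-1-j}(l,0)}. \tag{6}
$$

*At $\tau=K$, exactly in the first case and up to $O(\varepsilon^2)$ in the second,*

$$
V_{\rm cl}^{(0)}-V_1^{(0)}\ \ge\ \sum_{j<K}\sum_l\frac{\mu(l)\sigma_j^2(l,0)}{\pi(l)}\left\{1-\frac{\mu(l)}{Q_{K-1-j}(l)}\right\}\ \ge\ 0 . \tag{7}
$$

*(iii) Consider a rare-event family in which $\lim h(l)/\varepsilon>0$ for all $l$ and the supports of $\mu$ and $\mu P$ intersect. At $\tau=K$, $v_{\rm cl}^{(0)}>v_1^{(0)}$ for every $K\ge2$. For the risk difference, $v_{\rm cl}>v_1$ for all sufficiently large $K$.*

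Later trials supply new treated subjects. At $\tau=K$, however, they supply no untreated event that trial $0$ did not already contain. They only reweight those events, and (7) shows that this reweighting cannot help.

**Proposition 4 (Sharpness).** *For each $u\in(0,1)$ there is a sequence of Markov mechanisms, with a binary covariate and no treatment effect, along which $r\to0$ and, for the risk difference at $\tau=K$,*

$$
V_{\rm row}/V_1\to u,\qquad V_{\rm cl}/V_1\to\big(1+\sqrt{1-u}\big)^2 .
$$

Thus the first inequality in (3) is sharp at every value of $V_{\rm row}/V_1$ in $(0,1)$, and the constant $4$ in (5) cannot be lowered. The row-level variance can report an arbitrarily large gain while the true standard error nearly doubles.

Now consider an Aalen model with a general design vector $z(x)$ and a fixed stabilising numerator $\nu_j(x)>0$. Assume that $\sum_xm_0(x)z(x)z(x)^\top$ is nonsingular. If the model is misspecified, variances refer to the probability limits of the estimators. Let $\mathcal H$ be the span of the coordinates of $z$, and put

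$$
s_j(x)=\lim_{\varepsilon\to0}\varepsilon^{-1}E(W_{gj}^2D_{g+j}\mid I_g=1,X_g=x),
$$

$$
\mathcal Pf(l,0)=\sum_{l'}P(l,l')f(l',0),\qquad \mathcal Pf(l,1)=0 .
$$

**Proposition 5 (Unsaturated models).**

*(i) In a rare-event family, suppose that $\mathcal P\mathcal H\subseteq\mathcal H$ and $\nu_js_j\mathcal H\subseteq\mathcal H$ for all $j<\tau$. Then $v_D=v_1-v_{\rm row}$, so (3) and (4) hold for the limits $v$.*

*(ii) For $z=(1,A,L)^\top$ and every $K$, there is a rare-event family in which the model is correctly specified and $v_{\rm cl}\ge(K/12)\,v_1$ for the risk difference at $\tau=K$.*

Part (i) covers separate linear models in the two arms, when the untreated covariate has a linear conditional mean and the numerator is the inverse variance $1/s_j$. Part (ii) shows that the common main-effects specification has no bound free of $K$.

**Remarks on the conditions.** The factor $(1-r)^{-2}$ in (5) has the right order as $r\to1$. If $\pi$ may depend on the visit, the standard-error ratio can approach $1+\frac12+\dots+\frac1{K-1}$, even though (A2) holds exactly. Appendix C gives both examples.

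**Remark (estimated weights and standardisation).** Under (A4), suppose that $\pi$ is estimated by maximum likelihood in a smooth, correctly specified parametric model with nonsingular information, and that $\mu$ is estimated empirically. For the saturated estimators, both variances then change by the same amount, and $V_D$ is unchanged (Appendix B). The differences in Proposition 3 therefore apply to the estimators as computed.

## 4 Results

Table 1 evaluates Proposition 3 and (4) for $K=5$, with no covariate, no treatment effect and rare events. Here $m_g(0)=\pi^{g+1}$, $m_g(1)=(1-\pi)\pi^g$, $Q_i=i+1$, $s_j(0)=\pi^{-j}$ and $s_j(1)=1$. The entries come from the formulae and involve no simulation.

The *hybrid* estimator takes the treated risk from the stack and the untreated risk from trial $0$. Under (A4) its variance is $V_{\rm cl}^{(1)}+V_1^{(0)}\le V_1$ at any event rate.

**Table 1.** Variance for the risk difference, divided by the first-trial variance.

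| Initiation per visit | Quantity | $\tau=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| 50% | Stack, row-level | 0.52 | 0.53 | 0.55 | 0.60 | 0.79 |
| | Stack, true | 0.52 | 0.73 | 0.97 | 1.23 | 1.63 |
| | Hybrid | 0.76 | 0.81 | 0.86 | 0.91 | 0.95 |
| | Combination (4) | 0.52 | 0.71 | 0.87 | 0.98 | 0.78 |
| 20% | Stack, row-level | 0.30 | 0.32 | 0.35 | 0.41 | 0.54 |
| | Stack, true | 0.30 | 0.38 | 0.48 | 0.63 | 0.88 |
| | Hybrid | 0.44 | 0.47 | 0.51 | 0.56 | 0.66 |
| | Combination (4) | 0.30 | 0.38 | 0.47 | 0.61 | 0.82 |

Stacking pays at short horizons and when initiators are scarce. With 50% initiation and $\tau=5$, the row-level variance suggests a 21% reduction, whereas the true variance is 63% larger than that of the first trial. The combination more than halves the stacked variance there.

## 5 Discussion

### 5.1 Summary of findings

The covariance that invalidates the row-level standard error also measures a loss of precision in the estimator. For saturated models and replicating trials, the loss relative to the first trial is bounded, with a sharp factor of two in the standard error at low risks. In Markov mechanisms it arises entirely in the untreated arm.

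### 5.2 Practical guidance for analysts

1. Report the first-trial estimate and its subject-clustered standard error beside the stacked ones, especially at late horizons.
2. Consider $\hat\theta-\hat\beta(\hat\theta-\hat\theta_1)$, where $\hat\beta$ is the slope from regressing the estimated $\Psi$ on $\Psi-\Phi$ across subjects. Whenever $V_D>0$, this is asymptotically at least as precise as both estimators, under (A1)–(A2) alone.
3. Use $\hat\theta-\hat\theta_1$ to check the pooling. Under replication and (R1), $n(\hat\theta-\hat\theta_1)^2/(\hat V_1-\hat V_{\rm row})$ is asymptotically $\chi^2_1$ if $V_D>0$. Otherwise estimate $V_D$ directly from the influence functions.
4. Consider separate covariate effects in the two arms when their covariate distributions differ greatly.

### 5.3 Limitations

The results are asymptotic and concern finitely many covariate values, with every trial followed to a common calendar date. They do not cover the constant hazard difference, or the continuous-covariate, main-effects simulation of Karim (2026). With time-varying prognosis, (2) and (7) are proved at finite $K$ only to first order in the event rate. Bound (5) has no such restriction, but we do not know its best constant at a fixed $r>0$.

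## Appendix A. Influence functions

Fix $x\in\mathcal X$ and a follow-up interval $(j,j+1]$. The pooled weighted counting and at-risk processes are averages of bounded monotone processes, so they satisfy a functional central limit theorem. By (A2), the at-risk process has mean $M_{K-1-j}(x)S(t\mid x)$, which is bounded away from zero. The Nelson–Aalen map is Hadamard differentiable at such a point (van der Vaart, 1998, Chapter 20).

Write $\Lambda=-\log S$. The delta method gives the contribution of row $(g,j)$, on $\{I_g=1,X_g=x\}$, as

$$
\frac{c(x)S(\tau\mid x)W_{gj}}{M_{K-1-j}(x)}\int_j^{j+1}\frac{dN(g+t)-1(T\ge g+t)\,d\Lambda(t\mid x)}{S(t\mid x)},
$$

where $N(t)=1(T\le t)$. The integrand is $-d\{1(T>g+t)/S(t\mid x)\}$, so this equals $\psi_{gj}$. The same argument for trial $0$ gives $\phi_j$. We will also use the equivalent form

$$
f_{gj}=\frac{S(\tau\mid X_g)}{S(j+1\mid X_g)}\,\{D_{g+j}-p_j(X_g)Y_{g+j}\}. \tag{8}
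$$

## Appendix B. Proofs

### B.1 A stacking lemma

Let $F_0,\dots,F_{\tau-1}$ be bounded functions of a trial record. Suppose that $F_j$ depends only on the first $j+1$ intervals and vanishes when the baseline stratum is outside $\mathcal X$. Put $\rho_j=m_0/M_{K-1-j}$ on $\mathcal X$, and

$$
Z_g=\sum_{j<\min(\tau,K-g)}I_g\rho_j(X_g)F_j(O_g),\qquad Z=\sum_gZ_g,\qquad Z^1=\sum_{j<\tau}F_j(O_0).
$$

For $j,j'<\tau$ and $d\ge0$ with $d+j'\le K-1$, define

$$
t_{djj'}(x)=E\{F_j(O_0)\,I_d\,\rho_{j'}(X_d)F_{j'}(O_d)\mid X_0=x\},\qquad
\kappa_{djj'}=\frac{M_{K-1-\max(j,\,d+j')}}{M_{K-1-j}}\in(0,1].
$$

**Lemma 1.** *(a) If $\Gamma=1$, then*

$$
EZ^2+\sum_gEZ_g^2=2E(ZZ^1)-2R,\qquad R=\sum_{d,j,j',x}m_0(x)\{1-\kappa_{djj'}(x)\}\,t_{djj'}(x).
$$

*(b) Under (A3), if every $F_j\ge0$, then $EZ^2\le4\Gamma^2E(Z^1)^2$.*

*Proof.* We have

$$
Z^2+\sum_gZ_g^2=2\sum_g\sum_{d\ge0}Z_gZ_{g+d}.
$$

Fix $(d,j,j')$. Rows $(g,j)$ and $(g+d,j')$ both exist exactly when $g\le K-1-\max(j,d+j')$.

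On $\{I_g=1\}$, the indicator $I_{g+d}$ and the record $O_{g+d}$ are the same functions of $O_g$ as $I_d$ and $O_d$ are of $O_0$. The product of the two rows depends only on the first $K-g$ intervals of $O_g$. When $\Gamma=1$, its expectation is therefore $\sum_xm_g(x)\rho_j(x)t_{djj'}(x)$. Summing over the admissible $g$ gives $\sum_xm_0\kappa_{djj'}t_{djj'}$. On the other hand, by definition,

$$
E(ZZ^1)=\sum_{d,j,j',x}m_0(x)\,t_{djj'}(x).
$$

This proves (a).

In (b) all products are nonnegative, so (A3) bounds each expectation by $\Gamma$ times the expression above. Since $\kappa\le1$,

$$
EZ^2\le2\Gamma E(ZZ^1)\le2\Gamma\{EZ^2\,E(Z^1)^2\}^{1/2}.\qquad\square
$$

### B.2 Proposition 1 and its corollary

Take $F_j(O_0)=\phi_j$. By (1), $Z=\Psi$ and $Z^1=\Phi$. Lemma 1(a) becomes

$$
V_D=V_1-V_{\rm tr}-2R. \tag{9}
$$

Since $\kappa=1$ when $j\ge d+j'$, every term of $R$ pairs two rows in different calendar intervals. The same is true of every term of $V_{\rm tr}-V_{\rm row}$.

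Under (R1), equation (8) shows that the later row has mean zero given the history at its start. All these terms therefore vanish.

Under (R2), $p_j(x)=E(W_{0j}D_j\mid X_0=x)/E(W_{0j}Y_j\mid X_0=x)\le\varepsilon$. If the later row is nonzero, no event occurred in the earlier interval, so the earlier row is $O(\varepsilon)$ by (8). The later row has expected absolute value $O(\varepsilon)$. Each term is thus $O(\varepsilon^2)$, with a constant depending only on $K$, $\min\pi$ and $\max|c|/m_0$.

This proves the first form of (2). Expanding $V_D$ gives

$$
V_{\rm cl}+V_{\rm row}\doteq2E(\Psi\Phi), \tag{10}
$$

which rearranges to the second form.

For the last claim, let $\pi_+=\max_l\pi(l)<1$, so that $\Pr(I_d=1)\le\pi_+^d$. Then $|m_0t_{djj'}|\le C\pi_+^d$ uniformly in $K$. Moreover $M_i(x)$ increases to a finite positive limit, so each $\kappa_{djj'}\to1$. Dominated convergence gives $R\to0$ in (9).

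Inequality (3) is the triangle inequality for $\Psi=\Phi+(\Psi-\Phi)$. For (4), equation (2) gives

$$
E\{\Psi-\beta(\Psi-\Phi)\}^2=V_{\rm cl}-\beta\Delta+\beta^2(V_1-V_{\rm row}).
$$

If $\Delta\ne0$, then $V_D>0$ by the Cauchy–Schwarz inequality, and we minimise over $\beta$. In a rare-event family, divide by $\varepsilon$ and pass to the limit first. $\square$

### B.3 Proposition 2

Fix a stratum $x$, abbreviate $S(j\mid x)$ to $S_j$, and write $f_{0j}=f_j^+-f_j^-$, where

$$
f_j^+=\frac{S_\tau}{S_j}D_j\ge0,\qquad f_j^-=Y_{j+1}\Big(\frac{S_\tau}{S_{j+1}}-\frac{S_\tau}{S_j}\Big)\ge0 .
$$

Accordingly $\phi_j=G_j-H_j$. Here $(G_j,H_j)$ is $(|c|/m_0)W_{0j}(f_j^+,f_j^-)$, with the two entries exchanged when $c(x)<0$. Both $Z(G)$ and $Z(H)$ are nonnegative, so $\Psi^2\le Z(G)^2+Z(H)^2$. Lemma 1(b) gives

$$
V_{\rm cl}\le4\Gamma^2\sum_x\frac{c(x)^2}{m_0(x)}E\Big\{\Big(\sum_jW_{0j}f_j^+\Big)^2+\Big(\sum_jW_{0j}f_j^-\Big)^2\ \Big|\ X_0=x\Big\}. \tag{11}
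$$

We now compare the right-hand side with $V_1$. Given $X_0=x$, the sequence $W_{0j}$ is a nonnegative martingale with mean one, by (A1). Let $E^*$ denote expectation under the law with density $W_{0,\tau-1}$.

In an untreated stratum put $w_j=\prod_{i=1}^j\pi(L_i)^{-1}$, omitting factors after the event. In a treated stratum put $w_j=1$. Set $w_{-1}=0$. Then $w_j$ is nondecreasing, and $W_{0j}W_{0j'}=w_jW_{0j'}$ for $j\le j'$. Hence, for any bounded $e_j$ determined by the history up to the end of interval $j$,

$$
E\Big\{\Big(\sum_jW_{0j}e_j\Big)^2\,\Big|\,X_0=x\Big\}
=\sum_{j,j'}E^*\big(w_{\min(j,j')}e_je_{j'}\big)
=\sum_iE^*\Big\{(w_i-w_{i-1})\Big(\sum_{j\ge i}e_j\Big)^2\Big\}. \tag{12}
$$

Let $U,U^+,U^-$ be the sums of $f_{0j},f_j^+,f_j^-$ over $i\le j<\tau$. There are three cases.

- If $Y_i=0$, all three vanish.
- If $Y_\tau=1$, then $U^+=0$ and $U^-=-U$.
- If the event occurs in interval $k$ with $i\le k<\tau$, then $U=S_\tau/S_i$, $U^+=(S_i/S_k)U$ and $U^-=(S_i/S_k-1)U$.

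Since $1\le S_i/S_k\le1/(1-r)$, in every case

$$
(U^+)^2+(U^-)^2\le\frac{1+r^2}{(1-r)^2}\,U^2 .
$$

Apply (12) to $f^+$, $f^-$ and $f$, and substitute in (11). $\square$

### B.4 Proposition 3

(i) A subject is treated at baseline in at most one trial. Under (A4), each treated row has mean zero given the history at its start. All other nonzero rows of that subject lie in earlier intervals or in the same treated trial. Treated rows are therefore uncorrelated with one another and with all untreated rows, including those in $\Phi$. This gives additivity, the displayed formula, and the variance of the hybrid estimator. The inequality follows from $M_i\ge m_0$.

(ii) As in B.2, only products of rows in the same calendar interval contribute, in the sense of $\doteq$. Since $m_0(l,0)=\mu(l)\pi(l)$, this gives the formula for $V_1^{(0)}$. Directly from (1),

$$
V_{\rm row}^{(0)}=\sum_{j<\tau}\sum_l\frac{\mu(l)^2\sigma_j^2(l,0)}{M_{K-1-j}(l,0)}.
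$$

It remains to evaluate $E(\phi_{d+j}\psi_{dj})$ for $d+j<\tau$. Where this product is nonzero, $W_{0,d+j}=W_{0d}W_{dj}$.

In the first case $h$ is constant along the untreated path, so (8) gives $f_{0,d+j}=\{1-h(L_d)\}^{-d}f_{dj}$. Also

$$
E\Big\{\frac{1(A_0=0)}{\pi(L_0)}W_{0d}Y_d\,1(L_d=l)\Big\}=q_d(l)\{1-h(l)\}^d .
$$

The powers of $1-h$ cancel. Under (R2), both $f_{0,d+j}$ and $f_{dj}$ equal $D_{d+j}+O(\varepsilon)$, and the last expectation is $q_d(l)+O(\varepsilon)$. In either case the Markov property gives

$$
E(\phi_{d+j}\psi_{dj})\doteq\sum_l\frac{q_d(l)\,\mu(l)\,\sigma_j^2(l,0)}{M_{K-1-j}(l,0)} .
$$

Sum over $0\le d\le\tau-1-j$ and over $j$, and use (10). This proves (6).

To reach visit $g$ eligible and in state $l$, a subject must survive and remain untreated along the way. Hence $m_g(l,0)\le\pi(l)q_g(l)$, and so $M_i(l,0)\le\pi(l)Q_i(l)$. At $\tau=K$ the indices of $Q$ and $M$ in (6) coincide, and

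$$
\frac{2Q_i-\mu}{M_i}-\frac1\pi\ \ge\ \frac1\pi\Big(1-\frac{\mu}{Q_i}\Big)\ \ge\ 0 .
$$

This proves (7).

(iii) Keep only the term $j=K-2$ in (7), at a state with $\mu(l)q_1(l)>0$. We have

$$
s_{K-2}(l,0)\ge\pi_+^{-(K-2)}\min_{l'}\lim h(l')/\varepsilon .
$$

Thus $v_{\rm cl}^{(0)}-v_1^{(0)}\ge C\pi_+^{-K}$ for some $C>0$ free of $K$. The gain in the treated arm is at most $v_1^{(1)}=O(K)$. $\square$

### B.5 Proposition 4

Put $a=\sqrt{1-u}$. Everyone starts at $L_0=1$. At each visit, whether treated or not, a subject in state $1$ stays there with probability $a$ and otherwise moves permanently to state $0$. The event probability is $\varepsilon$ in state $1$ and zero in state $0$. Take $\pi(1)=a$ and any $\pi(0)\in(0,1)$.

As $\varepsilon\to0$,

$$
s_j(1,0)=1,\quad s_j(1,1)=a^j,\quad m_g(1,0)\to a^{2g+1},\quad q_g(1)=a^g .
$$

The treated contributions are at most $(1-a)^{-2}$ for every $K$. At $\tau=K$, Proposition 3 gives

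$$
v_1^{(0)}=\frac Ka,\qquad v_{\rm row}^{(0)}=\sum_{i<K}\frac1{M_i},\qquad v_{\rm cl}^{(0)}=\sum_{i<K}\frac{2Q_i-1}{M_i}.
$$

Here $M_i\to a/(1-a^2)$ and $Q_i\to1/(1-a)$. By Cesàro averaging, $v_{\rm row}/v_1\to1-a^2=u$ and $v_{\rm cl}/v_1\to(1+a)^2$ as $K\to\infty$. Choose $\varepsilon_K\to0$ fast enough. $\square$

### B.6 Proposition 5

(i) Evaluate $m_g$ and $M_i$ at $\varepsilon=0$, and define

$$
a_j(x)=\nu_j(x)z(x)^\top\Big(\sum_yM_{K-1-j}(y)\nu_j(y)z(y)z(y)^\top\Big)^{-1}\sum_yc(y)z(y).
$$

Let $a_j^1$ be the same expression with $m_0$ in place of $M_{K-1-j}$.

The limiting Gram matrices and the standardisation gradient differ from their values at $\varepsilon=0$ by $O(\varepsilon)$. The limiting cumulative coefficients have total variation $O(\varepsilon)$. The Aalen row contribution is therefore $I_ga_j(X_g)W_{gj}D_{g+j}$ plus a term uniformly $O(\varepsilon)$, and the latter changes second moments by $O(\varepsilon^2)$. The same holds for the first trial with $a_j^1$.

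By construction, every $f\in\mathcal H$ satisfies

$$
\sum_xM_{K-1-j}\,a_jf=\sum_xcf=\sum_xm_0\,a_j^1f. \tag{13}
$$

Only rows in the same calendar interval contribute at order $\varepsilon$. The expected product of rows $(g,d+j)$ and $(g+d,j)$, divided by $\varepsilon$, tends to

$$
\sum_xm_g\,a_{d+j}\,\mathcal P^d(s_ja_j).
$$

The hypotheses give $\mathcal P^d(s_ja_j)\in\mathcal H$. Sum over $g\le K-1-d-j$ and apply (13). The result is $\sum_xm_0a^1_{d+j}\mathcal P^d(s_ja_j)$, which is the limit of $E(\phi_{d+j}\psi_{dj})/\varepsilon$. Summing over $d$ and $j$ gives (10) for the limits $v$.

(ii) Let $L$ be time-fixed and uniform on $\{-\delta,\delta,b-1,b+1\}$, where $\delta^2=1/K$ and $b$ is large. Give everyone the same constant hazard $\varepsilon$. Take $\pi(\pm\delta)=1-\eta$ and $\pi(b\pm1)=\eta$. Use the numerator $\nu_j(l,0)=\pi(l)^j$ and $\nu_j(l,1)=1$, so that every adherent row has stabilised weight one.

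The limits $v$ are continuous at $\eta=0$, where the Gram matrices remain nonsingular. At $\eta=0$ the half of the cohort with $L=b\pm1$ is treated at visit $0$, and the other half is never treated. The treatment coefficient is the difference between the arm means minus $b$ times the pooled within-arm slope. As $b\to\infty$, the ratio $v_{\rm cl}/v_1$ therefore tends to the corresponding ratio for the cumulative slope.

A row's loading for the slope is its arm-centred covariate divided by the within-arm sum of squares per subject.

- In the first trial this sum is $(1+\delta^2)/2$, so the slope has $v_1\le2K$.
- In the stack it is $\{1+(K-j)\delta^2\}/2\le1$ at follow-up $j$. An untreated event in calendar interval $k$ enters $k+1$ rows, all with the same sign.

Hence the slope has

$$
v_{\rm cl}\ge\tfrac12\delta^2\sum_{k<K}(k+1)^2>K^2/6 .
$$

The limiting ratio exceeds $K/12$. Take $b$ large and then $\eta$ small. $\square$

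### B.7 Estimated weights and standardisation

Let $\gamma$ parametrise $\pi$, with score $s$ and information $J$. Differentiate only the weights in (1), and set $b=E(\partial\Psi/\partial\gamma)$. Replication and the identity $M_{K-1-j}\rho_j=m_0$ show that also $b=E(\partial\Phi/\partial\gamma)$. Estimating $\gamma$ therefore adds the same term $b^\top J^{-1}s$ to both influence functions.

Under (A4), $S$ does not depend on $\gamma$, and each row has mean zero at every $\gamma$. Differentiating that identity gives $E(\Psi s)=E(\Phi s)=-b$, as in Pierce (1982). Both variances thus fall by $b^\top J^{-1}b$.

Estimating $\mu$ adds the same function of $L_0$ to both influence functions. It is uncorrelated with $\Psi$, $\Phi$ and $s$, each of which has mean zero given $L_0$. $\square$

## Appendix C. Examples for the conditions

**High risks.** Take $K=\tau=3$ and five states, with $\mu(1)=1-\delta$ and $\mu(2)=\delta$ for small $\delta$. Untreated subjects move as follows.

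- State $1$ moves to $2$ with probability $\delta$, and otherwise to $5$.
- State $2$ moves to $3$, $4$ and $5$ with probabilities $\delta$, $1-2\delta$ and $\delta$.
- State $3$ moves to $4$, and state $5$ is absorbing.

Let $h(4)=1$, with no other events in either arm. Take $\pi(3)=\eta$, $\pi(4)=1-\eta$ and $\pi=1/2$ elsewhere. Survival at times $1,2,3$ is $(1,2\delta,\delta)$ in stratum $(2,0)$ and $(1,1,1-\delta+2\delta^2)$ in stratum $(1,0)$. Thus $r=1-\delta$.

As $\eta\to0$, only the untreated paths $(2,3,4)$ and $(1,2,3)$ contribute to the variances at order $1/\eta$. Their probabilities are asymptotic to $\delta^2\eta/2$ and $(1-\delta)\delta^2\eta/4$. On them, $\eta|\Phi|$ tends to $2\delta$ and $4\delta(1-2\delta)$ respectively. Hence $\lim\eta V_1=O(\delta^4)$.

On the first path, $f_{01}=\delta-\frac12$, $f_{02}=\frac12$, $\rho_1=2/(3-\delta)$ and $\rho_2=1$. So $\eta|\Psi|\to\frac13+O(\delta)$, and $\lim\eta V_{\rm cl}\ge\delta^2\{1+O(\delta)\}/18$. For small $\delta$, the limiting ratio $V_{\rm cl}/V_1$ is therefore at least a constant times $(1-r)^{-2}$.

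**Visit-dependent initiation.** Take no covariate, a constant hazard $\varepsilon$, $\tau=K\ge2$, and probability $\pi_k$ of staying untreated at visit $k$. Use the correct weights. At $\varepsilon=0$ the untreated masses are $m_g=\pi_0\cdots\pi_g$, and an adherent row $(g,k-g)$ has weight $m_g/m_k$. Hence

$$
v_1^{(0)}=\sum_{k<K}\frac1{m_k},\qquad
v_{\rm cl}^{(0)}=\sum_{k<K}\frac1{m_k}\Big(\sum_{g\le k}\frac{m_g}{M_{K-1-k+g}}\Big)^2 .
$$

Let $\pi_{K-1}\to0$. The term $k=K-1$ dominates both sums, while the treated contributions stay bounded. The ratio for the risk difference tends to $(\sum_{g\le K-2}m_g/M_g)^2$. Letting $\pi_0,\dots,\pi_{K-2}\to1$ gives $(1+\frac12+\dots+\frac1{K-1})^2$.
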